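# Sparse Subspace Clustering with Bernoulli Errors: Exact Recovery in the Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noroozi, Rimal and Pensky proposed to find the communities of the Popularity Adjusted Block Model (PABM) by applying Sparse Subspace Clustering (SSC) to the adjacency matrix, and left the accuracy of this procedure open. We analyze it for $n$ nodes, edge density $\rho$ and a fixed number $K$ of communities. If each column is represented by $L$ others, the weight on wrong communities vanishes for $1/\rho\ll L\ll\sqrt{n/\ln n}$, and both ends of this window are sharp. The proposed choice $L=K$ can be inconsistent even for dense graphs. In contrast, with $L=\lfloor\sqrt n/\ln n\rfloor$, or with a convex $\ell_1$ penalty, SSC followed by ordinary spectral clustering recovers $K$ and every label. This holds when the popularity vectors of each community have a regular connected support and the degrees exceed $\sqrt n$ by a polylogarithmic factor. No denoising, incoherence condition or post-processing is needed. The proof shows that the Bernoulli noise itself connects the similarity graph.

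**AMS Subject Classification:** Primary 62H30; Secondary 05C80, 62J07.

## 1 Introduction

Block models turn community detection into a geometric problem about the columns of a probability matrix. In the stochastic block model the columns of one community coincide, and in its degree-corrected version they are proportional. The PABM of Sengupta and Chen [12] allows a richer geometry. Node $i$ has a label $c_i\in\{1,\dots,K\}$ and a popularity vector $V_i\in(0,1]^K$. The symmetric adjacency matrix $A$ has zero diagonal and independent entries

$$A_{ij}\sim \mathrm{Bernoulli}(P_{ij}),\quad i<j,\qquad P_{ij}=\rho\,V_{i,c_j}V_{j,c_i}. \tag{1.1}$$

Noroozi, Rimal and Pensky [11] observed that the columns of $P$ in each community lie in a $K$-dimensional subspace. This led them to the SSC of Elhamifar and Vidal [5]: regress each column of $A$ on a few others, and apply spectral clustering to the absolute values of the coefficients. Their guarantee concerns $P$, and they posed the analysis for $A$ as an open problem.

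Such an analysis has two parts. The first is the self-expressiveness property (SEP): a node should be represented by nodes of its own community. The theory of [13, 14, 16] covers errors that are small or spherically symmetric, under incoherence conditions on the subspaces. Bernoulli errors are not spherically symmetric, and the ratio of their norm to that of the signal is of order $\rho^{-1/2}$.

The second part is connectivity of the similarity graph within each community. It can fail even without noise [9]. Wang and Xu [16] describe it as an open problem, and Wang, Wang and Singh [15] bypass it by merging components afterwards.

Later work on the PABM took other routes. Koo, Tang and Trosset [7] proved the SEP for a spectral embedding of $A$, and noted that no consistency result was available for SSC applied to $A$ itself. Yuan et al. [17] obtained exact recovery by refining a spectral estimator, and Dreveton et al. [4] studied the optimal error rate. Noroozi and Pensky [10] analyzed SSC for the layers of a multiplex Bernoulli network, where each data point is an estimate computed from a whole layer.

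The present paper settles both parts for the raw adjacency matrix. We find the range of sparsity budgets in which the SEP holds approximately. We prove that SSC recovers all labels, without being given $K$ or $\rho$. We also show that the budget used in [11] can lead to a nonvanishing error.

Several tools are borrowed. Noise in the regressors is known to act as a ridge penalty [2]. Dual certificates for SSC were developed in [13], and the small duality gap of separable programs goes back to [1]. The main new step is a proof of connectivity by concentration of measure, uniformly over all cuts of the similarity graph.

Section 2 describes the procedure and the assumptions. Section 3 states the results, and Section 4 contains the proofs.

## 2 Sparse subspace clustering of the adjacency matrix

### 2.1 Notation

For a matrix $M$, $M_j$ is its $j$-th column. The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_0$ denote the Euclidean, $\ell_1$ and maximum norms and the number of nonzero entries. We write $a_n\ll b_n$ if $a_n/b_n\to0$. The positive constants $c,C$ may depend on $K$ and on the law of $(c_i,V_i)$, but not on $n$ or $\rho$.

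Throughout, $K\ge2$ is fixed, $\rho=\rho_n\le1/2$, $\mathcal N_a=\{i:c_i=a\}$, and

$$d=n\rho,\qquad \sigma=\rho\sqrt n,\qquad \hat\sigma=n^{-3/2}\sum_{i,j}A_{ij}.$$

Thus degrees are of order $d$, and the expected number of common neighbors of two nodes is of order $\sigma^2$.

### 2.2 Optimization procedure

Given a tuning sequence $\gamma=\gamma_n$, let $\hat w_j=(\hat w_{jk})_{k\le n}$ be any solution of one of the problems

$$\min_w\ \|A_j-Aw\|^2\quad\text{s.t. } w_j=0,\ \ \|w\|_0\le L=\lfloor\sqrt n/\gamma\rfloor, \tag{P0}$$

$$\min_w\ \tfrac12\|A_j-Aw\|^2+\lambda\|w\|_1\quad\text{s.t. } w_j=0,\qquad \lambda=\lceil\gamma\hat\sigma\rceil. \tag{P1}$$

Problem (P0) is the one used in [11], where $L=K$ and the solution is approximated by Orthogonal Matching Pursuit (OMP). Problem (P1) is its usual convex counterpart. The *weight of $j$ on a set $U$* is $\sum_{k\in U}|\hat w_{jk}|$.

**Algorithm 1.**

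1. Solve (P0) for every $j$, or (P1) for every $j$. Set $S_{jk}=|\hat w_{jk}|+|\hat w_{kj}|$ and $D=\mathrm{diag}(S1_n)$.
2. Find the eigenvalues $\nu_1\le\nu_2\le\cdots$ and $D$-orthonormal eigenvectors $f_1,f_2,\dots$ of $(D-S)f=\nu Df$. Set $\hat K=\#\{i:\nu_i\le\hat\sigma^{-1/3}\}$.
3. Apply a constant-factor approximation of $\hat K$-means to the rows of $(f_1,\dots,f_{\hat K})$, and assign each row to its nearest center.

### 2.3 Detectability of clusters

**A1.** The pairs $(c_i,V_i)$ are i.i.d. from a fixed law under which every label has positive probability. The support $\mathcal V_a$ of $V_i$ given $c_i=a$ is a compact subset of $(0,1]^K$ that spans $\mathbb R^K$.

**A2.** Each $\mathcal V_a$ is connected. For some $\beta\ge1$, one has $\mathbb P(\|V_i-v\|\le h\mid c_i=a)\ge ch^\beta$ for all $v\in\mathcal V_a$ and $0<h\le1$.

Assumption A1 is a random-design version of the positivity and linear independence conditions of [11]. Assumption A2 holds, for example, for a density bounded below on a convex body.

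Some condition beyond A1 is needed. If each $\mathcal V_a$ consists of $K$ points, the columns of $P$ lie on $K^2$ independent lines, which can be grouped into $K$ subspaces in many ways.

## 3 Accuracy of the data-based SSC

### 3.1 The self-expressiveness property

**Theorem 1.** *Let A1 hold and $\sqrt{\ln n}\ll\gamma\ll\sigma$. For (P0) and for (P1), with probability tending to one, all nodes $j$ satisfy*

$$c\le\|\hat w_j\|_1\le C,\qquad \sum_{k:\,c_k\ne c_j}|\hat w_{jk}|\le C\left(\frac\gamma\sigma+\sqrt{\frac{\ln n}{\gamma\sigma}}\right)=o(1).$$

For (P0), the condition on $\gamma$ reads

$$1/\rho\ \ll\ L\ \ll\ \sqrt{n/\ln n}. \tag{3.1}$$

Averaging $L$ columns leaves noise of squared norm about $d/L$. The left inequality makes this smaller than the squared norm $\rho d$ of the signal. The right inequality makes it larger than the chance correlations between noise columns, which reach $\sigma\sqrt{\ln n}$.

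The window is nonempty exactly when the noise-to-signal ratio satisfies $\rho^{-1/2}\ll(n/\ln n)^{1/4}$. This is the tolerance obtained in [16] for the exact SEP under spherical noise and incoherence.

### 3.2 The clustering errors

The main result concerns the whole procedure.

**Theorem 2.** *Let A1 and A2 hold, $\gamma\ge\ln n$ and $\sigma\ge\gamma^{120\beta}$. For (P0) and for (P1), with probability tending to one,*

$$\nu_K\le C\sigma^{-1/2},\qquad \nu_{K+1}\ge c\gamma^{-36\beta},\qquad \hat K=K,$$

*and Algorithm 1 returns exactly the partition $\mathcal N_1,\dots,\mathcal N_K$.*

In particular, (P1) with $\gamma=\ln n$ gives a polynomial-time procedure with no unknown parameters. It is exact whenever $n\rho\ge\sqrt n\,(\ln n)^{120\beta}$.

### 3.3 Failure outside the window

**Theorem 3.** *There are a law with $K=2$ satisfying A1 and A2, and a constant $\eta>0$, for which the solutions of (P0) have the following properties with probability tending to one.*

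*(a) If $\sigma^2\gg\ln n$ and $1\le L\le\eta/\rho$, at least $\eta n$ nodes put all their weight on the wrong community.*

*(b) If $\sigma\ge(\ln n)^{120}$, $\rho\le\eta$ and $\sqrt{n/\ln n}\ll L\le\min(n^{0.9},d/\ln^2n)$, at least $\eta n$ nodes put a share at least $\eta$ of their weight on the wrong community.*

*(c) For each fixed $L$ there is $\rho_L>0$ such that, if $n^{-1/4}\le\rho\le\rho_L$, Algorithm 1 run with the true $K$ misclassifies at least $\eta n$ nodes.*

*Parts (a) and (c) also hold when (P0) is solved approximately by $L$ steps of OMP.*

Hence neither end of (3.1) can be moved, and the choice $L=K$ is not consistent in general.

**Remark 1 (Scope).** The results are asymptotic, and the exponent $120\beta$ is not optimized. We do not treat growing $K$, or prove success of OMP with a growing budget. The window closes at degrees of order $\sqrt{n\ln n}$, but we do not prove that every tuning fails below that level. Methods based on spectral embeddings [7] are designed for sparser graphs.

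## 4 Proofs

Define $x_j\in\mathbb R^{K^2}$ by $x_j(a,l)=\mathbb I(c_j=a)V_{j,l}$. It lies in the coordinate subspace $E_{c_j}$, where $E_a$ corresponds to the pairs $(a,\cdot)$. With $X=(x_1,\dots,x_n)$ and $\Phi_{i,(a,l)}=n^{-1/2}x_i(l,a)$, one has $P=\sigma\Phi X$. Put $\Xi=A-P$ and

$$s_k=\sum_i\mathrm{Var}A_{ik}\asymp d,\qquad \sigma_{jk}^2=\sum_i\mathrm{Var}A_{ij}\,\mathrm{Var}A_{ik}\asymp\sigma^2,\qquad b_{jk}=\langle\Xi_j,\Xi_k\rangle\,\mathbb I(j\ne k).$$

We condition on latent variables satisfying Lemma 1 of Section 4.4. "W.h.p." means with probability at least $1-n^{-q}$ for any fixed $q$, with constants depending on $q$. Polynomially many such events therefore hold simultaneously.

Set $\mu=\gamma\sigma$ and $L=\lfloor d/\mu\rfloor$. In (P0) put $\lambda=0$. In (P1), w.h.p. $\lambda$ is an integer of order $\mu$, so a union bound lets us treat it as deterministic. A vector is *admissible* for $j$ if it satisfies the constraints of the problem in question.

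### 4.1 Proof of Theorem 1

**Overview.** We replace the objective by a separable function subject to the linear constraint $Xw=x_j$. A dual certificate for this problem measures the cost of each coordinate of any competing vector.

**Step 1. A separable objective.** Let

$$F_j(w)=\tfrac12\|A_j-Aw\|^2+\lambda\|w\|_1-\tfrac12\|\Xi_j\|^2,\qquad R_j(w)=\sum_k\left(\tfrac12s_kw_k^2+\lambda|w_k|-b_{jk}w_k\right).$$

For $w_j=0$ and $e=x_j-Xw$,

$$F_j(w)=R_j(w)+\tfrac12\sigma^2\|\Phi e\|^2+\sigma\langle e,\Phi^T(\Xi_j-\Xi w)\rangle+\tfrac12\Big(\|\Xi w\|^2-\sum_ks_kw_k^2\Big). \tag{4.1}$$

Put $\varepsilon=\gamma/\sigma+\sqrt{\ln n/\mu}=o(1)$. By Lemma 2, $\max|b_{jk}|=o(\mu)$, and the third term of (4.1) is at most $\frac14\sigma^2\|\Phi e\|^2+C(1+\|w\|_1)^2\ln n$ in absolute value. Bounding the last term by Lemma 2 with $m=L$, we obtain

$$F_j(w)\ge R_j(w)+c\sigma^2\|e\|^2-C\varepsilon\left[d\|w\|^2+\mu(1+\|w\|_1)^2\right]. \tag{4.2}$$

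If $e=0$, the same error term bounds $|F_j(w)-R_j(w)|$.

**Step 2. The certificate.** Let $a=c_j$ and $L'=L-K-1$. Take $\tau\ge0$ in (P0) and $\tau=0$ in (P1). Define

$$\psi_k(t)=\tfrac12s_kt^2+\lambda|t|+\tau\,\mathbb I(t\ne0),\qquad \psi_k^*(u)=\sup_t\,[ut-\psi_k(t)]=\Big(\frac{(|u|-\lambda)_+^2}{2s_k}-\tau\Big)_+.$$

With $\theta_k=\lambda+\sqrt{2s_k\tau}$, one has $\psi_k(t)\ge\theta_k|t|$, and $\psi_k^*$ vanishes on $[-\theta_k,\theta_k]$. For $z\in E_a$ put $u_k=b_{jk}+\langle z,x_k\rangle$, and consider the concave function

$$\Lambda(z,\tau)=\langle z,x_j\rangle-\tau L'-\sum_{k\in\mathcal N_a\setminus\{j\}}\psi_k^*(u_k).$$

Every $w$ supported on $\mathcal N_a\setminus\{j\}$ gives

$$\Lambda(z,\tau)\le\langle z,x_j-Xw\rangle+R_j(w)-\tau(L'-\|w\|_0).$$

Take $w$ from Lemma 1 with $m=\lfloor L/2\rfloor$ and $Xw=x_j+z/\|z\|$ (with $Xw=x_j$ if $z=0$). Then $\Lambda(z,\tau)\le C\mu-\|z\|-\tau L/3$. On the other hand, $\Lambda(0,0)=0$ in (P1), and $\Lambda(0,\mu^2/d)\ge-\mu$ in (P0). Hence the maximum $\Lambda_j$ is attained at some $(z,\tau)$, fixed from now on, and

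$$|\Lambda_j|\le C\mu,\qquad\|z\|\le C\mu,\qquad\tau\le C\mu^2/d.$$

Let $t_k=\mathrm{sign}(u_k)(|u_k|-\lambda)_+/s_k$, so that $|t_k|\le C\mu/d$. The optimality conditions provide $p_k\in[0,1]$, $k\in\mathcal N_a\setminus\{j\}$, such that:

- $p_k=1$ if $|u_k|>\theta_k$, and $p_k=0$ if $|u_k|<\theta_k$;
- $\sum_kp_kt_kx_k=x_j$;
- in (P0), $\sum_kp_k\le L'$, with equality if $\tau>0$.

At a vertex of the polytope of such vectors $p$, at most $K+1$ entries are fractional. Choose such a vertex and set $w_k^\circ=p_kt_k$, with zeros elsewhere. Then $w^\circ$ is admissible and $Xw^\circ=x_j$.

We claim that $\theta_k\ge c\mu$ for all $k$. This is clear in (P1). In (P0), the last two conditions force some $|t_k|\ge c/L$, so $|u_k|\ge c\mu$ and therefore $\|z\|\ge c\mu$. By Lemma 1, at least $cn>L$ nodes of $\mathcal N_a\setminus\{j\}$ then have $|u_k|\ge c\mu$. One of them has $p_k<1$, hence $\theta_k\ge c\mu$. All $\theta_k$ are of the same order, which proves the claim.

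For $k\ne j$ let $g_k(t)=\psi_k(t)+\psi_k^*(u_k)-u_kt\ge0$. If $k\notin\mathcal N_a$, then $u_k=b_{jk}=o(\mu)$, so

$$\psi_k^*(u_k)=0,\qquad g_k(t)\ge c\mu|t|. \tag{4.3}$$

Summing over $k\ne j$ gives, for every admissible $w$,

$$R_j(w)+\langle z,x_j-Xw\rangle=\Lambda_j+\sum_{k\ne j}g_k(w_k)+\tau(L'-\|w\|_0). \tag{4.4}$$

We have $g_k(w^\circ_k)=0$ unless $p_k$ is fractional, in which case $g_k(w_k^\circ)\le C\mu^2/d$. Also, $L'\le\|w^\circ\|_0\le L$ if $\tau>0$. Since $\mu^2/d\le\varepsilon\mu$, it follows that $R_j(w^\circ)=\Lambda_j+O(\varepsilon\mu)$.

Moreover, $\|w^\circ\|_1\le C$. This follows from the sparsity bound in (P0), and from $R_j(w^\circ)\ge c\mu\|w^\circ\|_1$ in (P1). Consequently $d\|w^\circ\|^2\le C\mu$ and $F_j(w^\circ)\le\Lambda_j+C\varepsilon\mu$.

**Step 3. The solution.** By (4.2), an admissible $w$ with $F_j(w)\le F_j(w^\circ)$ satisfies

$$cd\|w\|^2+\lambda\|w\|_1\le C\mu+o(\mu)(1+\|w\|_1)^2.$$

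In (P0), $d\|w\|^2\ge\mu\|w\|_1^2$, so $\|w\|_1\le C$. In (P1), these vectors form a convex set that contains $w^\circ$ and avoids an $\ell_1$-sphere of large constant radius. So again $\|w\|_1\le C$.

We can thus fix a constant $B$ such that $\|z\|\le B\mu$ and both $w^\circ$ and $\hat w_j$ belong to

$$\mathcal W=\{w:\ \|w\|_1\le B,\ \ d\|w\|^2\le B\mu,\ \text{ and }\|w\|_0\le L\text{ in (P0)}\}.$$

Now (4.2) gives $R_j(\hat w_j)+c\sigma^2\|x_j-X\hat w_j\|^2\le\Lambda_j+C\varepsilon\mu$. In particular,

$$\|x_j-X\hat w_j\|^2\le C\gamma/\sigma, \tag{4.5}$$

so $\|\hat w_j\|_1\ge c$. Define

$$H_j(w)=R_j(w)+B\mu\|x_j-Xw\|.$$

The inequality $B\mu y\le c\sigma^2y^2+C\varepsilon\mu$ and the identity (4.4) give, respectively,

$$H_j(\hat w_j)\le\Lambda_j+C\varepsilon\mu,\qquad H_j(w)\ge\Lambda_j+\sum_{k\ne j}g_k(w_k)-C\varepsilon\mu\quad\text{for admissible }w. \tag{4.6}$$

Hence $\sum_kg_k(\hat w_{jk})\le C\varepsilon\mu$, and (4.3) completes the proof. ∎

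### 4.2 Proof of Theorem 2

**Overview.** We first show that all near-minimizers of $H_j$ are close to $\hat w_j$. Next, the best value attainable with a set $U$ of columns is almost the same for most nodes with similar popularities, simultaneously for all $U$. Therefore, if many nodes use only $U$, similar nodes must use $U$ as well. Connectedness of $\mathcal V_a$ turns this into edge expansion. Finally, we bound the weight that a single node receives from other communities, which allows entrywise control of the eigenvectors.

Under the present assumptions, the bounds of Section 4.1 hold with $\varepsilon=\sigma^{-1/2}\le\gamma^{-60\beta}$. Set

$$\zeta=\gamma^{-6},\qquad h=\gamma^{-12},\qquad\delta=\sigma/\gamma,\qquad\delta'=\sigma/\gamma^3.$$

**Step 1. Stability.** Call an admissible $w$ *near-optimal* for $j$ if $H_j(w)\le\Lambda_j+O(\zeta\mu)$. We show that every such vector satisfies

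$$\|w-\hat w_j\|_1\le C\gamma^{-2}. \tag{4.7}$$

Since $\hat w_j$ is near-optimal, it suffices to bound $\|w-w^\circ\|_1$. By (4.6), $\sum_kg_k(w_k)\le C\zeta\mu$.

Let $N(y)=\#\{k\ne j:|u_k|\ge\theta_k+y\}$. For deterministic $(z,\tau)$, this is a sum of two counts of the type in Lemma 3. Apply that lemma on a grid of mesh $c\delta'$ for $(z,\sqrt{d\tau})$ in a ball of radius $C\mu$. The grid has polynomial size, and rounding to it changes each $|u_k|-\theta_k$ by at most $\delta'$. With (4.13), we obtain w.h.p.

$$N(-\delta')\le(1+C\gamma^{-2})N(\delta')+C\gamma^{16},\qquad N(-\delta')\le2N(\delta)+C\gamma^{16}.$$

In (P0), $N(\delta')\le L$. In (P1), $N(\delta)\le Cd/\delta$, because $\|w^\circ\|_1\le C$. In both cases $N(-\delta')\le C\gamma^2d/\mu$. In (P0), moreover, at most $C\gamma^{-2}d/\mu$ indices are *borderline*, meaning that $\big||u_k|-\theta_k\big|<\delta'$.

If $|u_k|\le\theta_k-\delta'$, then $w_k^\circ=0$ and $g_k(w_k)\ge\delta'|w_k|$. For the remaining indices, of which there are at most $N(-\delta')$, we use the following bounds:

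- In (P1), $g_k(w_k)\ge\frac12s_k(w_k-w_k^\circ)^2$.
- In (P0) with $w_k\ne0$, $g_k(w_k)\ge\frac12s_k(w_k-t_k)^2$.
- In (P0) with $w_k=0$ and $k$ not borderline, $g_k(0)\ge\delta'|t_k|/2$.

Among these indices in (P0), $w_k^\circ=t_k$ unless $k$ is borderline. Each borderline index contributes an additional error of at most $C\mu/d$. By the Cauchy–Schwarz inequality,

$$\|w-w^\circ\|_1\le C\zeta\mu/\delta'+C\sqrt{N(-\delta')\zeta\mu/d}+C\gamma^{-2}\le C\gamma^{-2}.$$

**Step 2. Similar nodes cannot use disjoint sets.** Consider sets $U,I,I'\subset\mathcal N_a$ such that:

- $\|x_j-x_{j'}\|\le4h$ for all $j\in I$ and $j'\in I'$;
- each node of $I$ has weight at most $\zeta$ outside $U$;
- each node of $I'$ has weight at most $\zeta$ on $U$.

We claim that, w.h.p., all such triples satisfy

$$\min(|I|,|I'|)\le8\varepsilon|U|/h. \tag{4.8}$$

Draw an auxiliary set $J$, independently of $A$, by including each node with probability $h$. Condition on $J$, which has size at most $2hn$ w.h.p. Let $\Xi^J$ be $\Xi$ without the rows and columns in $J$. For $j\in J$, let $\xi_j$ be $\Xi_j$ without the rows in $J$. The matrix $\Xi^J$ and the vectors $\xi_j$ are mutually independent.

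For $j\in J$ and any set $U$ of nodes, define $v_j(U)$ as the minimum of $H_j$ over $w\in\mathcal W$ supported on $U\setminus J$, with $b_{jk}$ replaced by $\langle\xi_j,\Xi^J_k\rangle$. By Bernstein's inequality, w.h.p. this replacement changes $H_j$ on these vectors by at most $C(\sigma\sqrt{h\gamma}+\gamma)\le C\zeta\mu$.

Condition also on $\Xi^J$. By Lemma 2, we may assume that $\|\Xi_k^J\|^2\le Cd$ for all $k$, and that $\|\Xi^Jw\|^2\le C\mu$ for all $w\in\mathcal W$ supported outside $J$. Then $v_j(U)$ is a minimum of affine functions of $\xi_j$, so it is concave and $C\sqrt\mu$-Lipschitz.

Call $j$ *atypical for $U$* if $v_j(U)$ differs from its conditional mean by more than $\zeta\mu$. By (4.12), this has probability at most $Ce^{-c\zeta^2\mu}$, independently over $j\in J$. For nonempty $U$, the probability of having $\lceil\varepsilon|U|\rceil$ atypical nodes is therefore at most

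$$\big(Cne^{-c\zeta^2\mu}\big)^{\lceil\varepsilon|U|\rceil}\le e^{-\gamma^2|U|}.$$

There are at most $n^u$ sets of size $u$. Thus, w.h.p., every $U$ has at most $\varepsilon|U|$ atypical nodes. Also, w.h.p., no node is atypical for the single set $[n]=\{1,\dots,n\}$.

Next, let $j,j'\in J\cap\mathcal N_a$ satisfy $\|x_j-x_{j'}\|\le4h$. To compare the conditional means, couple copies of $\xi_j$ and $\xi_{j'}$ by common uniform variables. Their difference has independent, bounded, centered entries of variance at most $4\rho h$. Bernstein's inequality yields

$$\mathbb E\max_k|\langle\xi_j-\xi_{j'},\Xi^J_k\rangle|\le C\big(\sqrt{\rho hd\gamma}+\gamma\big)\le C\zeta\mu.$$

Since $\|w\|_1\le B$ on $\mathcal W$, the conditional means of $v_j(U)$ and $v_{j'}(U)$ differ by at most $C\zeta\mu$, for every $U$.

By Fubini's theorem, w.h.p. $A$ is such that all these statements hold with probability at least $1/2$ over $J$. Fix such an $A$, and suppose that $U,I,I'$ violate (4.8). These sets do not depend on $J$.

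A node of $I$ has weight at least $c$ on $U$, while $\|\hat w_j\|^2\le B\mu/d$. Hence $|U|\ge cd/\mu$ and $\varepsilon|U|\to\infty$. Given $j\in J$, the expected weight of $j$ on $J$ is at most $Bh=o(\zeta)$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$, more than $h|I|/2>\varepsilon|U|$ nodes of $I\cap J$ have weight at most $\zeta$ on $J$. The same holds for $I'$.

We can therefore choose $J$, $j\in I\cap J$ and $j'\in I'\cap J$ so that both nodes are typical for $U$ and for $[n]$, and both have weight at most $\zeta$ on $J$. Deleting coordinates of total weight $y$ from a vector of $\mathcal W$ keeps it in $\mathcal W$ and increases $H_j$ by at most $C\mu y$. Thus, up to errors $O(\zeta\mu)$,

$$v_{j'}(U)\le v_j(U)\le\Lambda_j\le v_j([n])\le v_{j'}([n])\le\Lambda_{j'}.$$

The first and fourth inequalities use typicality and the comparison of means. The other three follow from (4.6), with $\hat w_j$ restricted to $U\setminus J$ in the second and $\hat w_{j'}$ restricted to $[n]\setminus J$ in the fifth.

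Hence $j'$ has a near-optimal vector supported on $U$. By (4.7), its weight on $U$ is at least $c-C\gamma^{-2}>\zeta$. This contradiction proves (4.8).

**Step 3. Expansion.** Take a maximal $h$-separated subset of $\mathcal V_a$. To each of its points attach the *cell* of all $j\in\mathcal N_a$ with $V_j$ within distance $h$ of it. By A2 and Chernoff's bound, for $\kappa=ch^\beta$ there are at most $1/\kappa$ cells, and each has at least $\kappa n$ nodes with probability tending to one. We add this event to the conditioning on the latent variables. Call two cells adjacent if their centers are within $2h$. Since $\mathcal V_a$ is connected, so is the graph of cells.

Let $\phi=\zeta\kappa/16\ge c\gamma^{-18\beta}$. We claim that

$$\mathrm{cut}(U):=\sum_{j\in U,\ k\in\mathcal N_a\setminus U}S_{jk}\ge\phi|U|\qquad\text{for all }U\subset\mathcal N_a,\ |U|\le|\mathcal N_a|/2. \tag{4.9}$$

Suppose that this fails. Discard the nodes of $\mathcal N_a$ that have weight more than $\zeta/2$ on the opposite side of the cut. There are fewer than $\kappa|U|/8$ of them. Call a cell *inner* if it has at least $\kappa|U|/4$ remaining nodes in $U$, and *outer* if it has that many in $\mathcal N_a\setminus U$.

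Every cell is of at least one type, and by the pigeonhole principle both types occur. Hence some inner cell and some outer cell coincide or are adjacent. Their remaining nodes in $U$ and in $\mathcal N_a\setminus U$, respectively, form sets $I,I'$ as in Step 2, because the weight outside $\mathcal N_a$ is at most $C\varepsilon\le\zeta/2$. Then (4.8) gives $\varepsilon\ge\kappa h/32\ge c\gamma^{-24\beta}$, which is false. This proves (4.9).

Let $S^0$ be $S$ with the entries between communities set to zero, and let $D^0=\mathrm{diag}(S^01_n)$. By Theorem 1, $D^0_{ii}\ge c$, $\sum_iD_{ii}\le Cn$, and $\sum_{i\in U}D_{ii}^0\le C|U|+\mathrm{cut}(U)$. Each block of $S^0$ therefore has conductance at least $c\phi$. Cheeger's inequality [8] states that the spectral gap of a reversible chain is at least half its squared conductance. So the random walk on each block has gap at least $c\phi^2$.

**Step 4. Incoming weights.** We prove that, for every $k$,

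$$\sum_{j:\,c_j\ne c_k}|\hat w_{jk}|\le\varepsilon':=C\varepsilon\gamma^3/\kappa\le C\gamma^{-45\beta}. \tag{4.10}$$

Fix $j\ne k$. Let $\tilde w$ minimize $H_j$ over $w\in\mathcal W$ with $w_j=w_k=0$, after the term $\Xi_{kj}\Xi_{ki}$ is deleted from each $b_{ji}$. This vector is independent of $\Xi_k$. The deletion changes $H_j$ by $O(1)$, so comparison with $w^\circ$ without its $k$-th coordinate shows that $\tilde w$ is near-optimal.

The coordinates of $\Xi\tilde w$ other than the $k$-th are also independent of $\Xi_k$, and $\|\Xi\tilde w\|^2\le C\mu$. Hoeffding's inequality gives $|\sum_ib_{ki}\tilde w_i|\le C\sqrt{\mu\gamma}\le\delta$ w.h.p. By (4.7) and Lemma 2, $|\sum_ib_{ki}\hat w_{ji}|\le2\delta$. Let $r=A_j-A\hat w_j$. Together with (4.5) and Lemma 2, this yields

$$\langle\Xi_k,r\rangle=b_{jk}-\hat w_{jk}\|\Xi_k\|^2+O(\delta),\qquad k\ne j. \tag{4.11}$$

Next, $|\langle A_k,r\rangle|\le C\mu$ for all $k\ne j$. In (P1) this is the optimality condition. In (P0) these inner products vanish if $\|\hat w_j\|_0<L$. Otherwise, some nonzero coefficient satisfies $|\hat w_{ji}|\le B/L$. Since $r\perp A_i$, deleting it increases $\|r\|^2$ by at most $Cd/L^2$. Adjusting coordinate $k$ then gains $\langle A_k,r+\hat w_{ji}A_i\rangle^2/\|A_k\|^2$. The gain cannot exceed the increase, which gives the bound.

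Put $y=\sigma\Phi^Tr$, so that $\langle P_k,r\rangle=\langle x_k,y\rangle$. By (4.11),

$$\big|\langle x_k,y\rangle-\hat w_{jk}\|\Xi_k\|^2\big|\le C\mu.$$

Squaring, summing over $k\ne j$ and using Lemma 1 gives $cn\|y\|^2\le Cn\mu^2+Cd\mu$. Hence $\|y\|\le C\mu$, and then $|\hat w_{jk}|\le C\mu/d$ for all $k$.

Now let $t=\hat w_{jk}\ne0$ with $c_k\ne c_j$. Let $k'\ne k$ share a cell with $k$ and satisfy $|\hat w_{jk'}|\le\delta/d$. Moving the coefficient $t$ from $k$ to $k'$ increases neither $\|w\|_0$ nor $\|w\|_1$. Therefore

$$0\le2t\langle A_k-A_{k'},r\rangle+t^2\|A_k-A_{k'}\|^2.$$

By (4.11), the inner product equals $b_{jk}-b_{jk'}-t\|\Xi_k\|^2+O(\delta)$. By Lemma 2 and $|s_k-s_{k'}|\le Chd$, the squared norm equals $2\|\Xi_k\|^2+O(hd)$. The terms with $\|\Xi_k\|^2$ cancel, leaving

$$\mathrm{sign}(t)\,(b_{jk}-b_{jk'})\ge-C\delta.$$

Let $\Psi$ be the standard normal tail function, and define $t_*$ by $\Psi(t_*)=\varepsilon\gamma^2/(\kappa\sqrt n)$. Then $0<t_*\le C\sqrt\gamma$. By Lemma 3, for each sign, the cell contains at least $\varepsilon\gamma^2\sqrt n/2$ nodes $k'$ with $\pm b_{jk'}\ge t_*\sigma_{jk'}$. By Theorem 1, at most $C\varepsilon d/\delta=C\varepsilon\gamma\sqrt n$ of them have $|\hat w_{jk'}|>\delta/d$.

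Choose $k'\ne k$ among the others, with the sign of $t$. Since $|\sigma_{jk}-\sigma_{jk'}|\le Ch\sigma$, we conclude that

$$|b_{jk}|\ge(t_*-\gamma^{-1/2})\,\sigma_{jk}.$$

For fixed $k$, Lemma 3 with the roles of $j$ and $k$ exchanged, together with (4.13), shows that at most $Cn\Psi(t_*)$ nodes $j$ satisfy this inequality. Each contributes at most $C\mu/d=C\gamma/\sqrt n$ to the sum. This proves (4.10).

**Step 5. The eigenvectors.** Testing on vectors that are constant on communities gives $\nu_K\le C\varepsilon$. By (4.10) and Theorem 1, $D\preceq2D^0$. Since also $D-S\succeq D^0-S^0$, the min–max principle and Step 3 give

$$\nu_{K+1}\ge c\phi^2\ge c\gamma^{-36\beta}\ge c\sigma^{-0.3}.$$

As $\hat\sigma\asymp\sigma$, it follows that $\hat K=K$.

Let $f$ be one of $f_1,\dots,f_K$, and let $M=\frac12(I_n+(D^0)^{-1}S^0)$. Corresponding rows of $D^{-1}S$ and $(D^0)^{-1}S^0$ are within $C\varepsilon'$ in $\ell_1$. Hence $\|f-Mf\|_\infty\le C\varepsilon'\|f\|_\infty$.

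On each community, $M$ is a lazy reversible chain with gap at least $c\phi^2$ and stationary probabilities at least $c/n$. So for $T=\lceil C\phi^{-2}\ln n\rceil$, the vector $M^Tf$ is within $\|f\|_\infty/n$ of a vector that is constant on communities. Moreover,

$$\|f-M^Tf\|_\infty\le CT\varepsilon'\|f\|_\infty\le C\gamma^{-8\beta}\|f\|_\infty.$$

Thus $f$ is constant on communities up to $o(\|f\|_\infty)$, and $f^TDf=1$ forces $\|f\|_\infty\le Cn^{-1/2}$.

The $i$-th row of $(f_1,\dots,f_K)$ therefore equals $m_{c_i}+o(n^{-1/2})$, uniformly in $i$, for some $m_1,\dots,m_K\in\mathbb R^K$. By $D$-orthonormality, these vectors are asymptotically orthogonal, with norms of order $n^{-1/2}$. The optimal $K$-means cost is $o(1)$, so an approximate solution has a center within $o(n^{-1/2})$ of each $m_a$. Every row is then assigned correctly. ∎

### 4.3 Proof of Theorem 3

**The example.** The two labels are equally likely. In both communities, the pair $(\mathsf X,\mathsf Y)=(V_{i,c_i},V_{i,3-c_i})$ has the following law, where $s=1/20$ and $p>0$ is a small constant:

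- with probability $1-2p$, it equals $(s,s/2)$;
- with probability $p$, it is uniform on $\{s\}\times[s/2,3s]$;
- with probability $p$, it equals $(t,t)$, where $t\in[s,1]$ has density proportional to $(1-t)^9$.

Assumptions A1 and A2 hold with $\beta=10$. Nodes of the third kind form the *tail* of their community.

For types $\omega=(a,x,y)$ and $\omega'=(b,x',y')$, consisting of a label and such a pair, put $\Delta(\omega')=\frac12(x'\mathbb E\mathsf X+y'\mathbb E\mathsf Y)$ and

$$\Gamma(\omega,\omega')=\begin{cases}\frac12(xx'\,\mathbb E\mathsf X^2+yy'\,\mathbb E\mathsf Y^2),&a=b,\\[2pt] \frac12(xy'+yx')\,\mathbb E\mathsf X\mathsf Y,&a\ne b.\end{cases}$$

Let $\eta_n=\sqrt{\ln n}/\sigma$. By Bernstein's inequality, with probability tending to one, all $j\ne k$ satisfy

$$\langle A_j,A_k\rangle=\sigma^2\big(\Gamma(\omega_j,\omega_k)+O(\eta_n)\big),\qquad\|A_k\|^2=d\big(\Delta(\omega_k)+O(\eta_n)\big).$$

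**Part (a).** Let $|T|<L$, with $L\rho$ small. The Gram matrix of the columns in $T$ is diagonally dominant, with eigenvalues of order $d$. So the projection $\Pi_T$ onto their span satisfies $\|\Pi_TA_k\|^2\le CL\rho\sigma^2$ for $k\notin T$. Adding $k$ to $T$ decreases the residual sum of squares for $A_j$ by

$$\frac{\langle A_k,A_j-\Pi_TA_j\rangle^2}{\|A_k-\Pi_TA_k\|^2}=\frac{\sigma^4}d\left(\frac{\Gamma(\omega_j,\omega_k)^2}{\Delta(\omega_k)}+O(\eta_n+L\rho)\right)>0.$$

An optimal support therefore has $L$ elements, each of which maximizes this gain given the others. The OMP criterion, which has $\|A_k\|^2$ in the denominator, obeys the same expansion. Since $L=o(n)$, every selected node maximizes the *score* $\Gamma^2/\Delta$ over all types, up to $O(L\rho)+o(1)$.

Along a tail the score is proportional to $t$. At a type $(b,x',y')$ with $x',y'\le3s$, its ratio to the score of $(b,1,1)$ is at most $3s\,\mathbb E(\mathsf X+\mathsf Y)/\min(\mathbb E\mathsf X,\mathbb E\mathsf Y)$. This is below $1/2$ for small $p$, so only tail nodes are selected.

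The end of a node's own tail has the larger score exactly when

$$x(\mathbb E\mathsf X^2-\mathbb E\mathsf X\mathsf Y)-y(\mathbb E\mathsf X\mathsf Y-\mathbb E\mathsf Y^2)>0.$$

As $p\to0$, the left side tends to $s^2(2x-y)/4$. Hence the nodes with $y\ge2.5x$, whose proportion tends to $p/5$, use only the wrong tail.

**Part (b).** Take $\omega_j=(a,s,3s)$ and let $p\to0$. Over types of label $a$, the ratio $\Gamma/\Delta$ tends to $s^2(x'+0.75y')/(x'+0.5y')\le1.3s^2$. At the type $\omega_0=(3-a,s,s/2)$ it tends to $1.4s^2$. Hence, for small $p$ and $\rho$, a positive proportion of nodes $j$ satisfy

$$\sigma_{jk}^2/s_k\le1.31s^2\rho\ \ \text{ if }c_k=c_j,\qquad\sigma_{jk}^2/s_k\ge1.39s^2\rho\ \ \text{ if }\omega_k=\omega_0.$$

Fix such a $j$. Put $t_L=\sqrt{2\ln(n/L)}$ and $\Theta=s^2\rho Lt_L^2/2\asymp\rho L\ln n$. By (4.1) and Lemma 2 with $m=L$, every admissible $w$ satisfies

$$F_j(w)\ge\sum_k\left(\tfrac{1-o(1)}2\,s_kw_k^2-b_{jk}w_k\right)-o(\Theta).$$

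Also, $F_j(w)=R_j(w)+o(d\|w\|^2)$ if $Xw=x_j$.

By Lemma 3 with $\gamma=\ln n$, for each sign there are $\lfloor0.49L\rfloor$ nodes of type $\omega_0$ with $\pm b_{jk}\ge(t_L-1)\sigma_{jk}$. Give them the coefficients $\pm(t_L-1)\sigma_{jk}/s_k$, whose contributions to $Xw$ cancel. Add a vector from Lemma 1 with $m=\lfloor0.02L\rfloor$ that represents $x_j$. Its cost is $O(d/L+\sigma\sqrt{\ln n})=o(\Theta)$. This shows that $F_j(\hat w_j)\le-1.36\,\Theta$.

By Lemma 3, only $o(L)$ nodes have $|b_{jk}|\ge t_L\sigma_{jk}$, and by Lemma 2 each has $b_{jk}^2/s_k\le C\rho\ln n$. The terms with $c_k=c_j$ in the lower bound therefore sum to at least $-1.32\,\Theta$. Consequently,

$$\sum_{k:\,c_k\ne c_j}b_{jk}\hat w_{jk}\ge0.03\,\Theta,$$

and the weight on the wrong community is at least $cL\sqrt{\ln n/n}$. The same lower bound gives $cd\|\hat w_j\|_1^2/L\le C\sigma\sqrt{\ln n}\,\|\hat w_j\|_1$. So the total weight is at most $CL\sqrt{\ln n/n}$.

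**Part (c).** Let $k_b$ be the node with the largest $t$ in tail $b$. With probability tending to one, it exceeds the next value by at least $n^{-1/9}\gg\eta_n$.

For given $j$ and $T$, the gain in part (a) along a tail is proportional to $t/(1-\alpha t)+O(\eta_n)$, where $0\le\alpha\le CL\rho$ does not depend on the candidate. Indeed, $\Gamma$ and $\Delta$ are linear in $t$. For OMP, $\alpha=0$. Thus a node $j\ne k_b$ that uses tail $b$ also uses $k_b$. By diagonal dominance, all its $L$ coefficients are of order $\rho$. Divide them by $\rho$, which does not affect the clustering.

Assign each node to a set $\mathcal M_b$, where $b$ is a tail that it uses. By the calculation in part (a), tail $b$ is contained in $\mathcal M_b$, and only a proportion $\varepsilon_1=O(\rho)+o(1)$ of the nodes use both tails. The partition $(\mathcal M_1,\mathcal M_2)$ differs from the true one on a proportion of nodes between $p/6$ and $p$. The total weight across it is at most $C\varepsilon_1n$, so $\nu_2\le C\varepsilon_1$.

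Rotating the eigenvectors if necessary, take $f_1$ constant and write $f=f_2$. Let $g$ equal $f(k_b)$ on $\mathcal M_b$. The edges to $k_1$ and $k_2$ give $\|f-g\|^2\le C\nu_2$. Also, since $f^TDf=1$ and $f^TD1_n=0$,

$$1\le\sum_iD_{ii}\big(f(i)-f(k_1)\big)^2\le C\sum_i\big(f(i)-f(k_1)\big)^2+2\nu_2\le Cn\big(f(k_1)-f(k_2)\big)^2+C\varepsilon_1.$$

The middle step applies $y^2\le2x^2+2(x-y)^2$ to the endpoint of each outgoing edge. So the two values of $g$ differ by at least $cn^{-1/2}$.

The vector of fitted $2$-means centers is within squared distance $C\varepsilon_1$ of $g$. The output therefore agrees with $(\mathcal M_1,\mathcal M_2)$ outside $C\varepsilon_1n$ nodes. For small $\rho_L$, it misclassifies at least $pn/7$ nodes. ∎

### 4.4 Supplementary statements and their proofs

We use two classical results. The first is Talagrand's inequality [3, Chapter 7]. If $f$ is a convex or concave $1$-Lipschitz function of independent variables, each with values in an interval of length one, then

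$$\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct^2}. \tag{4.12}$$

The second is the Cramér–Feller theorem [6]. Let $Y$ be a sum of independent centered variables bounded by one, with $\mathrm{Var}\,Y=v^2\to\infty$. Then $\mathbb P(Y>tv)=\Psi(t)\big(1+O((1+t^3)/v)\big)$, uniformly for $0\le t\le v^{1/3}$.

**Lemma 1.** *Let A1 hold and $1\ll m\ll n$. With probability tending to one:*

*(i) $|\mathcal N_a|\asymp n$, $\sum_{k\in\mathcal N_a}\langle z,x_k\rangle^2\ge cn\|z\|^2$ for all $z\in E_a$, and the singular values of $\Phi$ lie in $[c,C]$;*

*(ii) for every $j$ and $y\in E_{c_j}$, there is $w$ supported on $m$ nodes of $\mathcal N_{c_j}\setminus\{j\}$ with $Xw=y$ and $\|w\|_\infty\le C\|y\|/m$.*

**Proof.** By A1, the second moment matrix of $x_k$ given $c_k=a$ is positive definite on $E_a$. Part (i) follows from the law of large numbers. The same law applies to $\Sigma=\sum_kx_kx_k^T$ taken over the first $m$ nodes of $\mathcal N_a$, and over the next $m$. One of these two sets avoids $j$. On it, take $w_k=\langle x_k,\Sigma^{-1}y\rangle$, with the inverse taken on $E_a$. ∎

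**Lemma 2.** *Let $\sigma^2\ge\ln n$. W.h.p., $\max_{j,k}|b_{jk}|\le C\sigma\sqrt{\ln n}$ and $\max_k\|\Phi^T\Xi_k\|\le C\sqrt{\ln n}$. Moreover, for all integers $1\le m\le d/\ln n$ and all $w\in\mathbb R^n$,*

$$\Big|\|\Xi w\|^2-\sum_ks_kw_k^2\Big|\le C\sqrt{dm\ln n}\,\big(\|w\|^2+\|w\|_1^2/m\big).$$

**Proof.** The products $\Xi_{ij}\Xi_{ik}$, $i\notin\{j,k\}$, are independent and centered, with variances at most $\rho^2$. The diagonal of $\Xi$ contributes $O(1)$. The first two bounds thus follow from the inequalities of Bernstein and Hoeffding.

For a unit vector $w$, the norm $\|\Xi w\|$ is convex and $\sqrt2$-Lipschitz in $(A_{ij})_{i<j}$, and $\mathbb E\|\Xi w\|^2=\sum_ks_kw_k^2+O(1)$. Let $G=\Xi^T\Xi-\mathrm{diag}(s_k)$. By (4.12), for $t\ge1$, one has $|w^TGw|\le C(t\sqrt d+t^2)$ with probability at least $1-Ce^{-ct^2}$.

Take $t^2=Cm\ln n$ and a union bound over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2m$. Then all principal submatrices of $G$ of that size have operator norm at most $C\sqrt{dm\ln n}$.

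Split a general $w$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|w\|+\|w\|_1/\sqrt m$. Summing over pairs of blocks completes the proof. ∎

**Lemma 3.** *Let $\gamma\ge\ln n$ and $\sigma\ge\gamma^{120}$. Fix a node $j$, a sign, and deterministic numbers $t_k\in\mathbb R\cup\{+\infty\}$. W.h.p.,*

$$\Big|\#\{k\ne j:\pm b_{jk}\ge t_k\sigma_{jk}\}-\sum_{k\ne j}\Psi(t_k)\Big|\le\gamma^{-2}\sum_{k\ne j}\Psi(t_k)+\gamma^{16}.$$

*In addition, for all $t$ and all $0\le y\le\gamma^{-1/2}$,*

$$\Psi(t-y)\le(1+Cy\sqrt\gamma)\,\Psi(t)+n^{-2}. \tag{4.13}$$

**Proof.** For $t\le3\sqrt{\ln n}$, one has $|(\ln\Psi)'(t)|\le C\sqrt\gamma$. For larger $t$, $\Psi(t-y)\le n^{-2}$. This proves (4.13).

Let $h=\gamma^{-12}$, and split the nodes other than $j$ into at most $C/h$ groups of size at most $hn$. For $k$ in a group $U$, put $\tilde b_{jk}=\sum_{i\notin U\cup\{j\}}\Xi_{ij}\Xi_{ik}$. By Bernstein's inequality, w.h.p. $|b_{jk}-\tilde b_{jk}|\le\sigma\gamma^{-5}$.

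Given $\Xi_j$, the variables $\tilde b_{jk}$, $k\in U$, are independent. Each is a sum of independent centered terms bounded by one. W.h.p. over $\Xi_j$, their conditional variances are $\sigma_{jk}^2(1+O(h))$. The Cramér–Feller theorem and (4.13) give, for all $t$,

$$\mathbb P\big(\pm\tilde b_{jk}\ge t\sigma_{jk}+O(\sigma\gamma^{-5})\,\big|\,\Xi_j\big)=\Psi(t)\big(1+O(\gamma^{-4})\big)+O(n^{-2}).$$

Here negative $t$ are handled by complements, and $|t|>3\sqrt{\ln n}$ by monotonicity.

The count in $U$ thus lies between two sums of conditionally independent indicators with these probabilities. By Bernstein's inequality, w.h.p. each sum differs from its conditional mean by at most $\gamma^{-2}/2$ times that mean, plus $C\gamma^3$. Summing over the groups proves the lemma. ∎
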